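# Expressiveness of Short Menus: Near-Optimal Revenue with $n+O(1)$ Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with $n$ items faces one buyer whose values are additive and independent. Any selling mechanism is a menu of priced lotteries, and an optimal menu can be infinite. Babaioff, Gonczarowski and Nisan showed that $(\log n/\varepsilon)^{O(n)}$ entries secure a $1-\varepsilon$ fraction of the optimal revenue, and asked whether polynomially many suffice for fixed $\varepsilon$. We show that $n+O_\varepsilon(1)$ entries suffice, and that the worst-case number needed is $(1-\varepsilon+o(1))n$. The proof also yields a polynomial-time approximation scheme for the optimal mechanism. Our menu resembles the expansion of a rectifier network into one affine function per set of active units. We build it from an arbitrary mechanism, after merging the items into a bounded number of bundles.

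## 1. Introduction

A mechanism for a single buyer is described by the options it offers and their prices. The familiar ones post a price for each item, or one price for everything. Optimal mechanisms are far less tidy. They may need infinitely many lotteries for two independent items (Daskalakis et al., 2017), and computing them is #P-hard (Daskalakis et al., 2014).

Much less is known about mechanisms that are allowed a small loss. Here we study the following question: *How long must a menu be to earn 99% of the optimal revenue?* Let $C(n,\varepsilon)$ be the least menu size that guarantees a $1-\varepsilon$ fraction of the optimum for every product distribution on $n$ items. Babaioff et al. (2017) left open whether $C(n,\varepsilon)$ is polynomial in $n$ for fixed $\varepsilon$. We make three contributions.

1. We prove $C(n,\varepsilon)\le n+K(\varepsilon)$, with no boundedness or regularity assumption on the values. The menu has at most $K(\varepsilon)$ lotteries over fixed bundles and at most one further offer per item.
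2. We determine the growth rate exactly: $C(n,\varepsilon)/n\to1-\varepsilon$.
3. We show that such a menu can be computed in time $f(\varepsilon)$ times a fixed polynomial in the input length.

### 1.1 Expressiveness of Menus: Related Work

Menu size was introduced by Hart & Nisan (2019), who showed that for correlated values no bounded size guarantees a positive fraction of the optimum. For independent values, Babaioff et al. (2017) proved $C(n,\varepsilon)\le(\log n/\varepsilon)^{O(n)}$, and a lower bound of $2^{\Omega(n)}$ for $\varepsilon$ of order $1/n$. They also showed that $n^{O_\varepsilon(1)}$ entries nearly match the revenue of item pricing. Gonczarowski (2018) studied the dependence on $\varepsilon$ for two items.

On the algorithmic side, the better of item pricing and grand bundling is a 6-approximation (Babaioff et al., 2020), a factor improved to 5.2 by Ma & Simchi-Levi (2021). Approximation schemes are known under symmetry (Daskalakis & Weinberg, 2012), for monotone hazard rates (Cai & Huang, 2013), and for the best partition mechanism (Rubinstein, 2016). The closest work is that of Kothari et al. (2019). They give a quasi-polynomial scheme for a *unit-demand* buyer, by truncating values and grouping items with similar distributions. For an additive buyer with general independent values, we know of no earlier subexponential bound on $C(n,\varepsilon)$ for small fixed $\varepsilon$, and of no polynomial-time scheme. This comparison may miss very recent preprints.

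Our menu resembles the listing of one affine function per set of active units in the analysis of rectifier networks by Pan & Srikumar (2016). Several of our tools are borrowed. Our treatment of very high values follows the plan of Babaioff et al. (2017) and Kothari et al. (2019), with the core–tail split of Li & Yao (2013) and the favorite-item estimate of Cai et al. (2016). Lemma 2 is a standard discounting argument attributed to Nisan (see Rubinstein & Weinberg, 2015). We also use the classical size-bias coupling (see Goldstein & Rinott, 1996). All of these are proved below in the form we need. The new step is the bundling argument of Section 4.

## 2. What do short menus earn?

We write $\|\cdot\|$ for the $\ell_1$ norm, $e_i$ for the unit vectors, and $R(z)=\max(0,z)$. The buyer's values $V=(V_1,\dots,V_n)$ are independent and nonnegative.

### 2.1 Menus

A *menu* $M$ is a closed set of entries $(x,p)\in[0,1]^n\times[0,\infty)$ that contains $(0,0)$. Its *size* is the number of other entries. A buyer with values $v$ takes an entry $(x(v),p(v))$ that maximizes $v\cdot x-p$, and obtains utility $u(v)\ge0$. Ties go to the highest price, and remaining ties are broken measurably. Since any buyer can imitate any other,

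$$u(v')\ge u(v)+x(v)\cdot(v'-v).\tag{1}$$

Let $\operatorname{Rev}(M;V)=\mathbb E\,p(V)$ and $\operatorname{Rev}(V)=\sup_M\operatorname{Rev}(M;V)$. This is the usual optimal revenue over incentive compatible, individually rational mechanisms (Hart & Nisan, 2017). Throughout, including in the definition of $C(n,\varepsilon)$, we take $0<\operatorname{Rev}(V)<\infty$.

### 2.2 Rectifiers and certificates

Pan & Srikumar (2016) convert rectifier networks into threshold networks through the identity

$$\sum_{k}R(a_k)=\max_{S}\sum_{k\in S}a_k .$$

The set of active units attains the maximum and serves as a *certificate*. Their conversion lists one affine function per certificate. With $a_k=v_k-p_k$, the left side is the utility under item pricing and the right side is its menu, of size $2^n-1$.

As a running example, let each item be worth $1$ with probability $1/n$, and $0$ otherwise. Pricing every item at $1$ earns the entire expected value, which is $1$. Now form $N$ equal bundles and price each at $1$. The revenue is

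$$N\bigl(1-(1-1/n)^{n/N}\bigr)\ge1-\tfrac1{2N}.$$

A certificate now names only the bundles that contain an active item, so $2^N-1$ entries suffice however large $n$ is. Our main theorem extends this compression to every distribution and every mechanism.

**Theorem 1 (Main Theorem).** *For every $\varepsilon>0$ there is a constant $K(\varepsilon)$ with the following property. For every $n$, every $V$ and every integer $0\le k\le n$, some menu of size at most $k+K(\varepsilon)$ earns at least $(k/n-\varepsilon)\operatorname{Rev}(V)$.*

**Corollary 1.** *For every $\varepsilon\in(0,1)$, we have $(1-\varepsilon)n\le C(n,\varepsilon)\le n+K(\varepsilon)$, and $C(n,\varepsilon)/n\to1-\varepsilon$ as $n\to\infty$.*

*Proof.* The choice $k=n$ gives the upper bound. For the limit, apply Theorem 1 with an arbitrarily small $\varepsilon'<\varepsilon$ and $k=\lceil(1-\varepsilon+\varepsilon')n\rceil$.

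The lower bound uses a known example (Hart & Nisan, 2017; 2019). Let $V_i=D^i$ with probability $D^{-i}$, and $0$ otherwise, so that $\operatorname{Rev}(V)=n$. Consider an entry of price $p>0$ that is sometimes bought, and let $j$ be least with $p\le\sum_{i\le j}D^i$. A purchase requires $V_i>0$ for some $i\ge j$. The entry therefore earns at most $(1-1/D)^{-2}$. Let $D\to\infty$. ∎

**Discussion.** Scale the optimal revenue to $1$ and write $v_i=\min(v_i,\delta)+R(v_i-\delta)$. On average at most $1/\delta$ of these rectifiers are active, so certificates are short.

There are two obstacles that the running example hides. First, active values can be arbitrarily large. Section 3 handles them with one entry per item. Second, the inactive items may carry much of the total value, and a mechanism may tailor its allocation to them in exponentially many ways. Section 4 shows that a single allocation probability per bundle can replace this tailoring.

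## 3. Comparing general menus and cheap menus

Call $V$ *normalized* if

$$\sum_i\sup_{r>0}r\Pr(V_i\ge r)\le1\qquad\text{and}\qquad\mathbb E\sum_i\min(V_i,1)\le8 .$$

**Lemma 1.** *If $\operatorname{Rev}(V)\le1$, then $V$ is normalized. A normalized $V$ satisfies $\sum_i\Pr(V_i\ge r)\le1/r$ for $r>0$. For $r\ge1$ it also satisfies*

$$\mathbb E\sum_i\min(V_i,r)\le8\sqrt r,\qquad\mathbb E\min(1,\|V\|/r)\le8/\sqrt r .$$

*Proof.* Item pricing gives the first condition. Let $X=\sum_i\min(V_i,1)$ have mean $m$, so its variance is at most $m$. If $m>8$, Chebyshev's inequality gives $\Pr(X\ge m/2)\ge1/2$. The grand bundle at price $m/2$ would then earn more than $1$.

The tail bound is immediate from the first condition. Integrating it over $[1,r]$ gives $\mathbb E\sum_i\min(V_i,r)\le8+\ln r\le8\sqrt r$. Finally, $\min(r,\|V\|)\le\sum_i\min(V_i,r)$. ∎

Fix an accuracy $\eta\le1/2$ with $1/\eta$ an integer. Given a price cap $c\ge1$, put

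$$h=64c/\eta^2,\qquad H=h/\eta,\qquad\kappa=\eta/h .$$

Then $c+9\le h$, $\;c/h\le\eta$, and $8/\sqrt H\le8/\sqrt h\le\eta$.

Let $d(X,Y)$ be the infimum of $\mathbb E\|X-Y\|$ over all couplings. Let $M^\kappa$ be $M$ with every price multiplied by $1-\kappa$.

**Lemma 2.** *Let $X,Y$ be any random value vectors with $d(X,Y)\le\eta\kappa$. If $M$ has prices at most $h$, then $\operatorname{Rev}(M^\kappa;Y)\ge\operatorname{Rev}(M;X)-2\eta$.*

*Proof.* Suppose $v$ takes $(x,p)$ from $M$ and $w$ takes $(x',(1-\kappa)p')$ from $M^\kappa$. Adding their two preference inequalities gives

$$\kappa(p-p')\le(v-w)\cdot(x-x')\le\|v-w\|.$$

Since $\kappa p'\le\eta$, the buyer $w$ pays at least $p-\|v-w\|/\kappa-\eta$. Take expectations. ∎

### 3.1 Converting a general menu to a cheap one

Define

$$V_i^\circ=V_i\mathbf 1[V_i<H],\qquad t_i=\sup_{r\ge H}r\Pr(V_i\ge r),\qquad q_i(M)=\sup_{(x,p)\in M}x_i .$$

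For normalized $V$ we have $\sum_it_i\le1$. We score a menu by

$$\Phi(M)=\operatorname{Rev}(M;V^\circ)+\sum_it_i\bigl(1-q_i(M)\bigr).$$

The second term values the part of each item that is left to be sold at a very high price. Note that $V^\circ$, $t_i$ and $\Phi$ depend on $c$ through $H$.

Let $c_0=1$ and $c_{j+1}=(64c_j/\eta^3)^2$. Call $c_0,\dots,c_{1/\eta-1}$ the *candidate caps*.

**Lemma 3.** *If $\operatorname{Rev}(V)\le1$, then for some candidate cap $c$ there is a menu $M$ with prices at most $c$ and $\Phi(M)\ge\operatorname{Rev}(V)-8\eta$.*

The proof picks a range of prices that contributes little revenue, and charges all higher payments to the buyer's favorite item. It appears in the supplementary material.

### 3.2 Converting a cheap menu back

**Lemma 4.** *Let $V$ be normalized, and let $M$ have prices at most $h$. For each $0\le k\le n$, one can add at most $k$ entries to $M$ so that it earns at least $(k/n)\Phi(M)-4\eta$ from $V$.*

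*Proof.* Write $q_i=q_i(M)$. Let $T$ consist of the $k$ items with the largest $t_i(1-q_i)$. For each $i\in T$ with $t_i>0$ and $1-q_i\ge2\eta$, choose $r_i\ge H$ with $r_i\Pr(V_i\ge r_i)\ge(1-\eta)t_i$. Add the entry $(e_i,(1-q_i-\eta)r_i)$. Every new price is at least $\eta H=h$.

The new entries are at least as expensive as the old ones, so no payment decreases. The event $\max_iV_i<H$ has probability at least $1-1/H$, and on it $V=V^\circ$. It therefore contributes at least $\operatorname{Rev}(M;V^\circ)-\eta$.

Now suppose that $V_i\ge r_i$ and $\|V_{-i}\|<h$. The new entry for $i$ gives utility at least $(q_i+\eta)V_i\ge q_iV_i+h$. Every old entry gives less, and every other new entry gives negative utility. These events are disjoint from each other and from the event above. By independence and Lemma 1, the event for $i$ contributes at least

$$(1-q_i-\eta)(1-\eta)^2t_i\ge(1-q_i-3\eta)t_i .$$

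For items of $T$ that received no entry, the right side is at most $0$. The total is thus at least $\operatorname{Rev}(M;V^\circ)+\sum_{i\in T}t_i(1-q_i)-4\eta$. The choice of $T$ gives the claim. ∎

## 4. Bundle Equivalence

We first describe valuations for which the certificates can be listed with no loss of incentive compatibility. We then show that $V^\circ$ is close to one of them.

A *bundled valuation* consists of a partition of the items into bundles $G$, with the following data for each bundle:

- a constant $\mu_G\ge0$;
- a finitely supported random variable $b_G\ge0$;
- a random probability vector $S_G$ on $G$ and a random item $I_G\in G$, such that

$$\Pr(I_G=i\mid S_G)=S_G(i).\tag{2}$$

The variables $b_G$ and the pairs $(S_G,I_G)$ are all mutually independent. The value vector is $W=W(b)$, where

$$W(\beta)=\sum_G\bigl(\mu_GS_G+\beta_Ge_{I_G}\bigr).$$

Thus each bundle holds a fixed amount $\mu_G$ of background value, spread according to $S_G$, and possibly one active item. The vector $b=(b_G)$ is the certificate. By (2), the active item lies where a random unit of background value lies.

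**Lemma 5.** *Let $W$ be a bundled valuation, and let $M$ have prices at most $c$. There is a menu $\bar M$ with at most one entry per value of $b$ such that:*

1. *its allocations are constant on each bundle, and its prices are at most $c+\sum_G\mu_G$;*
2. *$q_i(\bar M)\le\mathbb E\,q_{I_G}(M)$ for each $i\in G$;*
3. *$\operatorname{Rev}(\bar M;W)\ge\operatorname{Rev}(M;W)-\sum_{|G|>1}\mu_G\Pr(b_G>0)$.*

*Proof.* Let $x,p,u$ refer to $M$. For each value $\beta$ of $b$, define

$$U(\beta)=\mathbb E\,u(W(\beta)),\qquad y_G(\beta)=\mathbb E\,x_{I_G}(W(\beta)),\qquad P(\beta)=(\mu+\beta)\cdot y(\beta)-U(\beta).$$

Entry $\beta$ allocates every item of $G$ with probability $y_G(\beta)$, at total price $P(\beta)$.

Apply (1) to $W(\beta)$ and $W(\beta')$, with the same $(S_G,I_G)$ in both, and take expectations. This gives

$$U(\beta')\ge U(\beta)+y(\beta)\cdot(\beta'-\beta).$$

A buyer with $b=\beta'$ values bundle $G$ at exactly $\mu_G+\beta'_G$. So the right side is this buyer's utility from entry $\beta$. The left side is the utility from entry $\beta'$, and it is nonnegative. Hence each buyer's own entry is a best choice.

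Next we compare prices. Since $p(v)=v\cdot x(v)-u(v)$,

$$P(\beta)-\mathbb E\,p(W(\beta))=\sum_G\mu_G\,\mathbb E\bigl[(e_{I_G}-S_G)\cdot x(W(\beta))\bigr].\tag{3}$$

The term for $G$ has absolute value at most $\mu_G$, and it vanishes if $|G|=1$. It also vanishes if $\beta_G=0$. In that case $W(\beta)$ is determined by $S_G$ and the pairs of the other bundles, and given these, $e_{I_G}$ has mean $S_G$ by (2).

Let $\bar M$ consist of $(0,0)$ and the entries with $P(\beta)\ge0$. A buyer with $b=\beta$ then pays at least $P(\beta)$. Claim 1 follows from (3), and claim 3 follows by averaging (3) over $b$. Claim 2 follows from $x_i\le q_i(M)$. ∎

Write $t(G)=\sum_{i\in G}t_i$.

**Lemma 6.** *There is a computable $K=K(\eta,c)$ with the following property. Every normalized $V$ admits a bundled valuation $W$, with at most $K$ bundles and at most $K$ values of $b$, such that:*

1. *$d(V^\circ,W)\le\eta\kappa$;*
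2. *$\sum_G\mu_G\le9$ and $\sum_{|G|>1}\mu_G\Pr(b_G>0)\le\eta$;*
3. *$\sum_Gt(G)\,\mathbb E\,q_{I_G}\le\sum_it_iq_i+\eta$ for every $q\in[0,1]^n$.*

The supplementary material has the full proof. In outline, we bundle items whose distributions are roughly proportional. We keep the bundles light, so that one rarely holds two active items. Condition (2) seems to conflict with the independence of the values, since it ties the active item to the background. However, it can be enforced by resampling a single background coordinate in each bundle, and those coordinates are tiny.

*Proof of Theorem 1.* Scale so that $\operatorname{Rev}(V)=1$, and take $\eta\le\varepsilon/18$. Obtain $c$ and $M$ from Lemma 3, and $W$ from Lemma 6. Apply Lemma 5 to $M^\kappa$ to get $\bar M$. This menu has size at most $K(\eta,c)$ and prices at most $c+9\le h$. Lemmas 2, 5 and 6 give

$$\operatorname{Rev}(\bar M;W)\ge\operatorname{Rev}(M;V^\circ)-3\eta,\qquad\sum_it_iq_i(\bar M)\le\sum_it_iq_i(M)+\eta .$$

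Consequently,

$$\operatorname{Rev}(\bar M;W)+\sum_it_i\bigl(1-q_i(\bar M)\bigr)\ge\Phi(M)-4\eta\ge\operatorname{Rev}(V)-12\eta .\tag{4}$$

A second use of Lemma 2, from $W$ back to $V^\circ$, gives $\Phi(\bar M^\kappa)\ge1-14\eta$. By Lemma 4, adding at most $k$ entries to $\bar M^\kappa$ yields revenue at least $k/n-18\eta$. Take $K(\varepsilon)$ to be the largest $K(\eta,c)$ over the candidate caps. ∎

## 5. Computing the Menu

Once the scale and the cap are fixed, the bundles depend only on the distribution. We can therefore build them first and optimize over menus afterwards.

**Theorem 2.** *Suppose each $V_i$ is given as a finite list of rational values and probabilities, with total bit length $\ell$. A menu of size $n+O_\varepsilon(1)$ that earns at least $(1-\varepsilon)\operatorname{Rev}(V)$ can be computed deterministically in time $f(\varepsilon)\,\ell^{O(1)}$, for a computable function $f$.*

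The algorithm tries polynomially many scales and constantly many caps. For each pair it solves a linear program whose numbers of variables and constraints are bounded in terms of $\varepsilon$ alone. The details are in the supplementary material.

## 6. Conclusions

For an additive buyer with independent values, a menu of linear size earns nearly the optimal revenue and can be found in polynomial time. The dependence on $n$ comes entirely from rare, very high values. All other revenue is captured by a bounded list of lotteries over a bounded number of bundles.

The constants are impractical. Our bound on $K(\varepsilon)$ is a tower of exponentials whose height grows with $1/\varepsilon$, whereas the lower bound of Babaioff et al. (2017) forces only $2^{\Omega(1/\varepsilon)}$. Closing this gap remains open. Our argument also does not address several buyers.

## References

- Babaioff, M., Gonczarowski, Y. A., and Nisan, N. The menu-size complexity of revenue approximation. *STOC*, 2017.
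- Babaioff, M., Immorlica, N., Lucier, B., and Weinberg, S. M. A simple and approximately optimal mechanism for an additive buyer. *J. ACM*, 2020.
- Cai, Y., Devanur, N. R., and Weinberg, S. M. A duality based unified approach to Bayesian mechanism design. *STOC*, 2016.
- Cai, Y. and Huang, Z. Simple and nearly optimal multi-item auctions. *SODA*, 2013.
- Daskalakis, C., Deckelbaum, A., and Tzamos, C. The complexity of optimal mechanism design. *SODA*, 2014.
- Daskalakis, C., Deckelbaum, A., and Tzamos, C. Strong duality for a multiple-good monopolist. *Econometrica*, 2017.
- Daskalakis, C. and Weinberg, S. M. Symmetries and optimal multi-dimensional mechanism design. *EC*, 2012.
- Goldstein, L. and Rinott, Y. Multivariate normal approximations by Stein's method and size bias couplings. *J. Appl. Probab.*, 1996.
- Gonczarowski, Y. A. Bounding the menu-size of approximately optimal auctions via optimal-transport duality. *STOC*, 2018.
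- Hart, S. and Nisan, N. Approximate revenue maximization with multiple items. *J. Econ. Theory*, 2017.
- Hart, S. and Nisan, N. Selling multiple correlated goods: Revenue maximization and menu-size complexity. *J. Econ. Theory*, 2019.
- Kothari, P., Mohan, D., Schvartzman, A., Singla, S., and Weinberg, S. M. Approximation schemes for a unit-demand buyer with independent items via symmetries. *FOCS*, 2019.
- Li, X. and Yao, A. C.-C. On revenue maximization for selling multiple independently distributed items. *PNAS*, 2013.
- Ma, W. and Simchi-Levi, D. Reaping the benefits of bundling under high production costs. *AISTATS*, 2021.
- Pan, X. and Srikumar, V. Expressiveness of rectifier networks. *ICML*, 2016. arXiv:1511.05678.
- Rubinstein, A. On the computational complexity of optimal simple mechanisms. *ITCS*, 2016.
- Rubinstein, A. and Weinberg, S. M. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. *EC*, 2015.

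---

# Supplementary Material

## Proof of Lemma 3

Take a menu $M_0$ that earns at least $\operatorname{Rev}(V)-\eta$, and let $x,p,u$ refer to it. The $1/\eta$ intervals $(c_j,c_{j+1}]$ are disjoint, and $\mathbb E\,p(V)\le1$. Hence for some candidate cap $c$, payments in $(c,H^2]$ contribute at most $\eta$ to the revenue. Let $M$ consist of the entries of $M_0$ with price at most $c$, and write $q_i=q_i(M)$.

**Step 1: All values are below $H$.** On this event $V=V^\circ$. A buyer who pays at most $c$ in $M_0$ pays the same in $M$. Such payments therefore contribute at most $\operatorname{Rev}(M;V^\circ)$.

A payment never exceeds $\|V\|$. By independence and Lemma 1, payments above $H^2$ contribute at most

$$\frac{\mathbb E\|V^\circ\|^2}{H^2}\le\frac{H\cdot8\sqrt H+64H}{H^2}\le2\eta .$$

In total, this event contributes at most $\operatorname{Rev}(M;V^\circ)+3\eta$.

**Step 2: The payment for one item.** Fix $i$ and $v_{-i}$, and put $g(r)=x_i(r,v_{-i})$. By (1), $g$ is nondecreasing and $u(r,v_{-i})=u(0,v_{-i})+\int_0^rg$. Hence

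$$p(v)\le\|v_{-i}\|+\pi_i(v),\qquad\text{where }\ \pi_i(v)=v_ig(v_i)-\int_0^{v_i}g\ \ge0 .\tag{5}$$

Let $\theta(z)=\inf\{r:g(r)>z\}$. By Fubini's theorem, $\pi_i(v)=\int_0^{g(v_i)}\theta(z)\,dz$.

For $z<g(h)$ we have $\theta(z)\le h$. For any other $z$, the event $g(V_i)>z$ implies $V_i\ge\theta(z)$, and every finite $\theta$ satisfies $\theta\Pr(V_i\ge\max(\theta,H))\le t_i$. Averaging over $V_i$ gives

$$\mathbb E\bigl[\pi_i(V_i,v_{-i})\mathbf 1[V_i\ge H]\bigr]\le h\Pr(V_i\ge H)+(1-g(h))\,t_i .$$

The buyer $(h,v_{-i})$ has utility at least $hq_i-c$ and at most $hg(h)+\|v_{-i}\|$. Therefore

$$1-g(h)\le1-q_i+c/h+\min(1,\|v_{-i}\|/h).$$

Now average over $V_{-i}$ and sum over $i$. Using Lemma 1 and $\sum_it_i\le1$, we obtain

$$\sum_i\mathbb E\bigl[\pi_i(V)\mathbf 1[V_i\ge H]\bigr]\le\sum_it_i(1-q_i)+3\eta .\tag{6}$$

**Step 3: Some value is at least $H$.** On this event, apply (5) with $i$ an item of largest value. An item $j$ is counted in $\|V_{-i}\|$ only if another item is worth at least $\max(V_j,H)$. Given $V_j$, this has probability at most $1/\max(V_j,H)$. So the first term of (5) contributes at most

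$$\sum_j\mathbb E\frac{V_j}{\max(V_j,H)}=\frac1H\,\mathbb E\sum_j\min(V_j,H)\le\eta .$$

The second term is bounded by (6). Adding the contribution from Step 1 gives $\operatorname{Rev}(V)-\eta\le\Phi(M)+7\eta$. ∎

## Proof of Lemma 6

Put $\rho=\eta\kappa/6$ and $\xi=\rho/(4H)$. We pass from $V^\circ$ to $W$ by six changes, each of which costs at most $\rho$ in the metric $d$.

**Step 1: Choosing the scale.** For $\delta\in(0,1]$, let $\mathcal A$ be the set of positive multiples of $\rho\delta$ below $H$, and let $A=|\mathcal A|$. Define

$$\Lambda=11+\frac1\delta,\qquad\gamma=\frac{\rho}{\Lambda(1+AH)},\qquad N=\Bigl\lceil(1+1/\gamma)^{A+2}+\Lambda/\xi\Bigr\rceil,\qquad\delta'=\min\Bigl(\rho\delta,\frac{\rho^2}{36N}\Bigr).$$

These quantities depend only on $\eta$, $c$ and $\delta$.

Start at $\delta=1$ and iterate $\delta\mapsto\delta'$ to obtain $\lceil8/\rho\rceil$ disjoint intervals $(\delta',\delta]$. Since $\mathbb E\sum_i\min(V_i,1)\le8$, one of them satisfies

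$$\mathbb E\sum_iV_i\mathbf 1[\delta'<V_i\le\delta]\le\rho .$$

Fix this $\delta$. Let $K$ be the largest value of $(A+1)^N$ over all the intervals. It does not depend on $n$ or $V$.

**Step 2: Separating large and small values.** The first change sets the coordinates of $V^\circ$ that lie in $(\delta',\delta]$ to zero. By Step 1 it costs at most $\rho$.

The second change rounds the coordinates above $\delta$ down to $\mathcal A$. On average there are at most $1/\delta$ of them, so this also costs at most $\rho$. Coordinate $i$ now equals $L_i+Z_i$, where $L_i\in\mathcal A\cup\{0\}$ is the rounded large value and $Z_i=V_i^\circ\mathbf 1[V_i^\circ\le\delta']$.

The third change applies whenever $L_i>0$. It replaces $Z_i$ by a fresh sample from the law of $Z_i$ given $L_i=0$, or by $0$ if that event is null. This costs at most $\delta'/\delta\le\rho$. Afterwards the $2n$ variables $L_i,Z_i$ are independent, $0\le Z_i\le\delta'$, and $\sum_i\mathbb EZ_i\le9$.

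**Step 3: Forming the bundles.** Give item $i$ the weight

$$\lambda_i=\frac1n+\mathbb EZ_i+t_i+\Pr(L_i>0).$$

Then $\sum_i\lambda_i\le\Lambda$. The *shape* of item $i$ is the vector

$$\frac1{\lambda_i}\Bigl(\mathbb EZ_i,\ t_i,\ \bigl(\Pr(L_i=a)\bigr)_{a\in\mathcal A}\Bigr)\in[0,1]^{A+2},$$

with each coordinate rounded down to a multiple of $\gamma$. Write it as $(\sigma_0,\sigma_*,(\sigma_a)_{a\in\mathcal A})$.

The fourth change makes the distributions match their shapes. Scale $Z_i$ down, and independently reset $L_i$ to zero with a probability depending on its value, so that

$$\mathbb EZ_i=\sigma_0\lambda_i,\qquad\Pr(L_i=a)=\sigma_a\lambda_i\quad(a\in\mathcal A).$$

This preserves independence and costs at most $\gamma\Lambda(1+AH)=\rho$.

Each item of weight above $\xi$ becomes a bundle by itself. Group the remaining items of each shape greedily, closing a bundle as soon as its weight reaches $\xi$. At most one bundle per shape has weight below $\xi$, so there are at most $N$ bundles. All items in a bundle $G$ share a shape. If $|G|>1$, the total weight $\lambda(G)$ is at most $2\xi$.

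**Step 4: One active item per bundle.** For a bundle $G$ of shape $\sigma$, take $b_G\in\mathcal A\cup\{0\}$ and $I_G\in G$ with

$$\Pr(b_G=a)=\sigma_a\lambda(G)\quad(a\in\mathcal A),\qquad\Pr(I_G=i)=\lambda_i/\lambda(G).$$

Take all of these independent of each other and of $Z$. The law of $b_G$ is well defined. For a singleton it is the law of $L_i$, and otherwise $\Pr(b_G>0)\le\lambda(G)\le2\xi$.

The fifth change replaces $L_G=\sum_{i\in G}L_ie_i$ by $b_Ge_{I_G}$. This is free for singletons. For $|G|>1$,

$$\Pr(b_Ge_{I_G}=ae_i)=\sigma_a\lambda_i,\qquad\Pr(L_G=ae_i)\ge(1-2\xi)\sigma_a\lambda_i .$$

Couple the two vectors so that, for every $a$ and $i$, both equal $ae_i$ on an event of probability $(1-2\xi)\sigma_a\lambda_i$. Both vectors have expected norm $m_G=\sum_{a,\,i\in G}a\sigma_a\lambda_i$, and these events account for $(1-2\xi)m_G$ of it. The cost for $G$ is therefore at most $4\xi m_G$. Since $\sum_Gm_G\le8\sqrt H\le H$, the total cost is at most $\rho$.

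**Step 5: Tying the active item to the background.** Let $Z_G=\sum_{i\in G}Z_ie_i$ and $\mu_G=\mathbb E\|Z_G\|=\sigma_0\lambda(G)$. If $\mu_G=0$, put $S_G=e_{I_G}$, which satisfies (2).

Otherwise, $\Pr(I_G=i)=\mathbb EZ_i/\mu_G$. Given $I_G=i$, form $Z_G^*$ from $Z_G$ by replacing coordinate $i$ with an independent sample from the size-biased law $z\Pr(Z_i\in dz)/\mathbb EZ_i$. Because the coordinates of $Z_G$ are independent,

$$\Pr(I_G=i,\ Z_G^*\in dz)=\frac{z_i}{\mu_G}\Pr(Z_G\in dz).$$

Thus $\|Z_G^*\|>0$ almost surely, and the conditional law of $I_G$ given $Z_G^*$ is

$$S_G:=Z_G^*/\|Z_G^*\| .$$

This proves (2). The pairs $(S_G,I_G)$ and the variables $b_G$ are mutually independent by construction.

The sixth change replaces $Z_G$ by $\mu_GS_G$. For $\mu_G>0$ we have

$$\|Z_G^*-Z_G\|\le\delta',\qquad\|\mu_GS_G-Z_G^*\|=\bigl|\mu_G-\|Z_G^*\|\bigr|,\qquad\operatorname{Var}\|Z_G\|\le\delta'\mu_G .$$

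By the Cauchy–Schwarz inequality, the total cost is at most

$$\sum_G\bigl(2\delta'+\sqrt{\delta'\mu_G}\bigr)\le2N\delta'+\sqrt{9N\delta'}\le\rho .$$

The result is a bundled valuation $W$, and $b$ takes at most $(A+1)^N\le K$ values.

**Step 6: The three claims.** The six changes give $d(V^\circ,W)\le6\rho=\eta\kappa$, which is claim 1.

Claim 2 holds because $\sum_G\mu_G\le9$, because $\Pr(b_G>0)\le2\xi$ when $|G|>1$, and because $18\xi\le\eta$.

For claim 3, use $\sigma_*\lambda_i\le t_i\le(\sigma_*+\gamma)\lambda_i$. It gives

$$t(G)\,\mathbb E\,q_{I_G}\le(\sigma_*+\gamma)\sum_{i\in G}\lambda_iq_i\le\sum_{i\in G}t_iq_i+\gamma\lambda(G).$$

Sum over $G$, and note that $\gamma\Lambda\le\eta$. ∎

## Proof of Theorem 2

Take $\eta\le\varepsilon/36$. The optimum lies between the best item-pricing revenue and $\mathbb E\|V\|$. Both are positive rationals of polynomial bit length. We can therefore list polynomially many powers of two, one of which is a scale $s$ with $s/2<\operatorname{Rev}(V)\le s$. Discard the scales for which $V/s$ is not normalized. By Lemma 1, the correct scale survives.

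For each remaining $s$ and each candidate cap $c$, work with $V/s$. Compute the $t_i$, the bundles, the vector $\mu$ and the law of $b$ as in the proof of Lemma 6. This needs only rational arithmetic on the marginals and on the at most $K$ values of $b$. The vectors $S_G$ are never computed. Then solve the following linear program in the variables $y(\beta)$, $P(\beta)$ and $q_G$, where $\beta$ and $\beta'$ range over the values of $b$:

$$\begin{aligned}
\text{maximize}\quad&\mathbb E\,P(b)+\sum_Gt(G)(1-q_G)\\
\text{subject to}\quad&(\mu+\beta)\cdot y(\beta)-P(\beta)\ge(\mu+\beta)\cdot y(\beta')-P(\beta'),\\
&(\mu+\beta)\cdot y(\beta)-P(\beta)\ge0,\\
&0\le y_G(\beta)\le q_G\le1,\qquad0\le P(\beta)\le h .
\end{aligned}$$

Let $\omega$ be its value. An optimal solution defines a menu $M$ of size at most $K$ with

$$\operatorname{Rev}(M;W)+\sum_it_i\bigl(1-q_i(M)\bigr)\ge\omega .$$

By Lemma 2, $\Phi(M^\kappa)\ge\omega-2\eta$. Apply Lemma 4 with $k=n$. Each $r_i$ needed there can be taken to be a support point of $V_i/s$. After rescaling, we have a menu of size at most $n+K$ that earns at least $s(\omega-6\eta)$ from $V$.

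This guarantee uses only that $V/s$ is normalized, so it holds for every pair $(s,c)$ that we try. Output the menu with the largest guarantee.

Finally, consider the correct scale and the cap given by Lemma 3. Inequality (4) needs only that the optimal revenue is at most $1$, so it applies to $V/s$. The buyers' choices from the menu $\bar M$ in (4) form a feasible solution of the program. Hence $\omega\ge\operatorname{Rev}(V)/s-12\eta$, and the output earns at least

$$\operatorname{Rev}(V)-18\eta s\ge(1-36\eta)\operatorname{Rev}(V)\ge(1-\varepsilon)\operatorname{Rev}(V).\qquad∎$$
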